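# The Outage Exponent, up to Constants, of Over-the-Air Federated Learning with Polyak-Łojasiewicz Losses and Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the probability that over-the-air federated learning misses a target optimality gap. We assume a smooth Polyak-Łojasiewicz loss, unbiased gradients with a bounded central moment of order $p\in(1,2]$, independent Rayleigh fading, a peak power limit, and an error-free downlink. For $p=2$, Adhikary and Mehta bound the mean gap by a recursion that has an error floor. We give an analog scheme whose outage probability decays exponentially once the number of iterations exceeds an explicit threshold. If the model has at least two parameters and the initial gap may be at least 15 times the target, no scheme improves its asymptotic exponent by more than a factor that depends only on $p$. The exponent is the smallest of three closed-form terms. They account for gradient noise, steep regions of a non-convex loss that this noise can conceal, and the channel.**

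## I. Introduction

In over-the-air federated learning, the devices send their gradients simultaneously and the wireless channel adds them for the parameter server. The sum is disturbed by batch selection, fading, and receiver noise.

Adhikary and Mehta [1] analyze these effects for smooth losses that satisfy the Polyak-Łojasiewicz (PL) inequality. Their main result is a recursion in which the mean optimality gap contracts and then grows by an additive floor. Their algorithm, EECDA, chooses the transmit powers to make this floor small. The journal version [2] weakens the assumptions and again minimizes a floor. Related bounds on the mean appear in [3]–[5], and lower bounds for convex losses in [6].

A bound on the mean says little about a single training run. We call the probability that the final gap exceeds a target $\epsilon$ the *outage probability*. Markov's inequality bounds it by the mean divided by $\epsilon$, and with a floor this bound does not tend to zero.

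High-probability guarantees for PL losses are known when there is no channel. Madden et al. [7] treat sub-Gaussian noise, and Sadiev et al. [8] treat noise with a bounded $p$th moment. Ou and Wang [9] give tight oracle complexity bounds for heavy-tailed noise, and [10] gives a sharp variance-dependent lower bound. The tail decay of specific methods on non-convex losses is studied in [11]. The closest work with a channel is [12], which studies error exponents for estimating a mean through a relay. We are not aware of an earlier characterization of the outage exponent for over-the-air learning.

### A. Contributions

Under the assumptions of Sections II and III, we prove the following.

- We give a scheme with an exponentially small outage probability. It also controls the mean gap, tolerates infinite gradient variance, and does not report gradient norms to the server.
- We prove a matching converse for all schemes, provided that the dimension is at least two and the initial gap bound is at least $15\epsilon$. For gradient variance at most $\nu^2$, the best outage probability after $N$ iterations, for all large $N$, is
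$$\exp\left(-\Theta(NK)\min\left\{\ln\Big(1+\frac{\delta\epsilon}{\nu^2}\Big),\ \sqrt{\frac{\delta}{L}}\,\ln\Big(1+\frac{L\epsilon}{\nu^2}\Big),\ \ln(1+MKS)\right\}\right).$$
Here $K$ is the number of devices, $M$ the dimension, $S$ the signal-to-noise ratio (SNR), $L$ the smoothness constant, and $\delta$ the PL constant. The hidden constants are absolute.
- With restarts, the condition number and the logarithm of the inverse outage probability enter the leading term of the iteration count, as $\epsilon\to0$, through their sum instead of their product.

We do not determine the constant in the exponent, and our constants are large.

### B. Organization and Notations

Section II sets up the model and Section III states the two bounds. The scheme is described in Section IV and compared with earlier work in Section V. Section VI concludes.

*Notations:* Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and $1\{\cdot\}$ is an indicator. We often use the inequality $\ln(1+tx)\ge t\ln(1+x)$, valid for $t\in[0,1]$ and $x\ge0$.

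## II. System Model

A server and $K$ devices minimize a differentiable loss $F:\mathbb R^M\to\mathbb R$ with finite infimum $F^*$. In iteration $n$, device $k$ evaluates at most one stochastic gradient and sends a signal $\boldsymbol x_k(n)$ with $\|\boldsymbol x_k(n)\|^2\le MP_{\max}$. After phase compensation, the server receives
$$\boldsymbol y(n)=\sum_{k=1}^K h_k(n)\boldsymbol x_k(n)+\boldsymbol\rho(n),\qquad \boldsymbol\rho(n)\sim\mathcal{CN}(\boldsymbol 0,\sigma^2\boldsymbol I_M).$$
The power gains $h_k^2(n)$ are exponential with unit mean. All gains, noise vectors, and batch selections are independent. We write $S=P_{\max}/\sigma^2$.

As in [1], each device knows its own channel and the server broadcasts without error. All nodes also know $\bar h(n)$, the $K'$th largest gain, where $K'=\lceil K/2\rceil$. The server learns about the data only through $\boldsymbol y(n)$.

A *scheme* is any rule for choosing the query points, the signals, and the server's output $\hat{\boldsymbol w}$ after $N$ iterations.

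### A. Over-the-Air Aggregation

Our scheme uses a form of truncated channel inversion [13]. Suppose that device $k$ holds $\boldsymbol u_k\in\mathbb R^M$ with $\|\boldsymbol u_k\|\le m$. In each of $B$ iterations, the $K'$ devices with the largest gains send
$$\boldsymbol x_k(n)=\frac{\sqrt{MP_{\max}}\;\bar h(n)}{m\,h_k(n)}\,\boldsymbol u_k,$$
and the others are silent. This meets the power limit. With $H=\sum_n\bar h^2(n)$, the server forms
$$\frac{m\sum_n\bar h(n)\,\Re\{\boldsymbol y(n)\}}{K'\sqrt{MP_{\max}}\;H}=\sum_k c_k\boldsymbol u_k+\boldsymbol z. \tag{1}$$
The weights $c_k$ depend only on the gains, lie in $[0,2/K]$, and sum to one. Given the gains, $\boldsymbol z$ has independent zero-mean Gaussian entries of variance $m^2/(2K'^2MSH)$. We call this operation *aggregation*. Scalars are aggregated in the first coordinate.

## III. Convergence Analysis

The loss and the gradients satisfy the following conditions.

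1) *Smoothness:* $F(\boldsymbol w')\le F(\boldsymbol w)+\nabla F(\boldsymbol w)^T(\boldsymbol w'-\boldsymbol w)+L\|\boldsymbol w'-\boldsymbol w\|^2/2$.

2) *PL inequality:* $\|\nabla F(\boldsymbol w)\|^2\ge2\delta(F(\boldsymbol w)-F^*)$, where $0<\delta\le L$.

3) *Gradient noise:* Each evaluation by device $k$ at $\boldsymbol w$ is a fresh draw $\boldsymbol g$ from a law that depends only on $k$ and $\boldsymbol w$. It satisfies $\mathbb E[\boldsymbol g]=\nabla F(\boldsymbol w)$ and $\mathbb E\|\boldsymbol g-\nabla F(\boldsymbol w)\|^p\le\nu^p$, where $p\in(1,2]$ and $\nu>0$.

4) *Initial gap:* $F(\boldsymbol 0)-F^*\le G_0$.

For $p=2$ and $\nu^2=\Psi/m_b$, the first three conditions are those of [1]. A scheme may use all these constants, the horizon $N$, and the target $\epsilon\in(0,G_0]$. Let
$$P^*(N)=\inf\,\sup\ \Pr\left[F(\hat{\boldsymbol w})-F^*>\epsilon\right],$$
where the infimum is over schemes and the supremum is over losses and gradient laws that satisfy the four conditions.

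Define $\kappa=L/\delta$, $\Lambda=\ln(eG_0/\epsilon)$, $q=p/(p-1)$, and
$$\gamma=\frac{\sqrt{\delta\epsilon}}{8},\qquad v=\Big(\frac{\nu}{\gamma}\Big)^q,\qquad \ell(t)=\ln\Big(1+\frac{t^q}{v}\Big).$$
Thus $v$ measures the gradient noise relative to the accuracy required. Further, define
$$\mathcal E(d)=K\min\left\{\ell(1),\ \frac{\ell(\sqrt\kappa)}{\sqrt\kappa},\ \ln(1+dKS)\right\}, \tag{2}$$
$$B_0=1+\frac vK+\frac1{KS}+\sqrt{\frac v{KS}}.$$

**Result 1:** There are constants $c>0$ and $C\ge1$, depending only on $p$, such that for every $N\ge C\kappa\Lambda B_0$ the scheme of Section IV satisfies
$$\Pr\left[F(\hat{\boldsymbol w})-F^*>\epsilon\right]\le e^{-cN\mathcal E(M_N)}\quad\text{and}\quad \mathbb E\left[F(\hat{\boldsymbol w})-F^*\right]\le2\epsilon,$$
where $M_N=\min\{M,N/(\kappa\Lambda)\}$.

*Proof:* See Appendix D. ■

**Result 2:** Let $M\ge2$ and $G_0\ge15\epsilon$. There is a constant $C'$, depending only on $p$, such that for every $N$,
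$$P^*(N)\ge\tfrac14\,e^{-C'N\mathcal E(M)}.$$
This holds even if the devices cooperate, all gains are known in advance, and $\nabla F$ is required to be $L$-Lipschitz.

*Proof:* See Appendix E. ■

We make three observations.

- In Result 1, $\mathcal E(M_N)=\mathcal E(M)$ if $N\ge\kappa\Lambda M$ or $v\ge1$. In the second case, $M_N<M$ implies $M_NKS\ge1$, so the third term of (2) is at least $\ln2\ge\ell(1)$. In either case the two results have the same exponent up to a constant, at every SNR.
- The first term of (2) is the cost of distinguishing two nearby quadratics. The third is the cost of conveying one bit over the channel.
- The second term applies even with a perfect uplink. It arises because rare batches can make a narrow, steep ascent look like a gentle descent. For fixed $v$ it is of order $(\ln\kappa)/\sqrt\kappa$, so it determines the exponent when $\kappa$ is large enough.

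## IV. Descent with Rewinding

The scheme takes normalized gradient steps whose length adapts slowly. One wrong step on a steep slope can cancel about $\sqrt\kappa$ correct ones, and the power limit prevents the devices from protecting such a step more strongly. The devices therefore check each step afterwards. A device that finds a steep ascent objects in later frames, for longer when the ascent is steeper, and the server responds by undoing steps.

Several ingredients are borrowed. Backtracking comes from noisy computation and interactive coding [14], [15]. Carrying over what could not be sent is error feedback [16]. Clipping is used in [5], [8], and adaptive steps with unreliable gradients in [17].

Let $A\ge1$ be a constant that depends only on $p$ and is fixed in Appendix C. Set
$$T=2\lceil20000\,\kappa\Lambda\rceil,\quad B=\Big\lfloor\frac N{4T}\Big\rfloor,\quad m=\max\Big\{1,\frac{Av}B\Big\},\quad n_g=\min\{B,\lceil Av\rceil\},$$
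$$\xi=\frac1{600},\qquad \phi(a)=\ln\frac a\gamma-\frac\gamma a,\qquad D(s)=\min\{\sqrt\kappa,(s-m)_+\}.$$
The function $\phi$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$.

The server keeps a stack of *states* $(\boldsymbol w,a)$ and broadcasts every change to it. Initially the stack holds only $(\boldsymbol 0,a_0)$, at depth $0$, where $a_0=\sqrt{2\delta G_0}$. For every other state on the stack, each device stores a nonnegative number called a *debt*. There are $T$ frames, each of at most $4B$ iterations. A frame has the following steps.

1) *Vote.* Device $k$ pays off the amount $o_k=\min\{m,\text{its total debt}\}$, oldest debt first. The $o_k$ are aggregated. If the result exceeds $m/2$ and the depth is positive, the top state and its debts are deleted (a *pop*), and the frame ends.

2) *Direction.* Let $(\boldsymbol w,a)$ be the top state, $b=a+\gamma$, and $\boldsymbol\mu=\nabla F(\boldsymbol w)/b$. Each device draws $B$ gradients at $\boldsymbol w$ and divides them by $b$. It forms $\lfloor B/n_g\rfloor$ disjoint groups of size $n_g$, projects each group mean onto the ball of radius $m$ about the origin, and averages the projections. These averages are aggregated into $\hat{\boldsymbol\mu}$.

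3) *Push.* If $\|\hat{\boldsymbol\mu}\|\le3/4$, the server *stays*: it pushes $(\boldsymbol w,a')$ with $\phi(a')=\phi(a)-\xi/\kappa$, and the new debts are zero. Otherwise it *moves*: with $\boldsymbol u=-\hat{\boldsymbol\mu}/\|\hat{\boldsymbol\mu}\|$, it pushes $(\boldsymbol w+a\boldsymbol u/(4L),a')$ with $\phi(a')=\phi(a)+\xi/\kappa$.

4) *Check.* After a move, device $k$ draws $B$ fresh gradients at the old point $\boldsymbol w$. It computes the estimate $\hat s_k$ of the slope $s=\boldsymbol u^T\boldsymbol\mu$ that is defined in Appendix C(c). Its debt for the new state is $D(\hat s_k)$.

After $T$ frames, the output $\hat{\boldsymbol w}$ is the model at depth $T/2$, or the top model if the stack is shorter.

We set $s=0$ for a stay. A stay is *valid* if $\|\boldsymbol\mu\|\le1$. A move is *valid* if $\|\boldsymbol\mu\|\ge1/2$ and $s\le-\|\boldsymbol\mu\|/2$. To a state we assign the potential $V=2400\kappa\Phi$, where
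$$x=\sqrt{2\delta(F(\boldsymbol w)-F^*)},\qquad r=\sqrt{1+\frac{x^2}{4b^2}},\qquad \Phi=\ln\frac a\gamma+2\ln r+\frac\gamma a\Big(1-\frac2r\Big).$$
The following pathwise recursion takes the place of the mean recursion in [1].

**Lemma 1:** Initially $V\le7200\kappa\Lambda$. A state with $V<-2400\kappa$ has a gap below $\epsilon$. A push from a state with potential $V$ creates a state with potential
$$V'\le V-1+600\left(1\{\text{the push is invalid}\}+\min\{s_+,\sqrt\kappa\}\right). \tag{3}$$

*Proof:* See Appendix A. ■

Next, we measure the errors in frame $i$. With $\tau=\max\{1,\min\{\|\boldsymbol\mu\|,m\}\}$, let

- $Y_i=m$ if the noise in the vote has $\|\boldsymbol z\|\ge m/4$;
- $X_i=\tau$ if the frame makes an invalid push;
- $U_{k,i}=\min\{\sqrt\kappa,(|\hat s_k-s|-m/2)_+\}$ if the frame makes a move.

Each quantity is zero otherwise. Let $\bar U_i=\frac1K\sum_kU_{k,i}$ and $\Sigma=\sum_{i=1}^T(Y_i+X_i+\bar U_i)$.

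**Lemma 2:** If $\Sigma\le T/60000$, then $F(\hat{\boldsymbol w})-F^*<\epsilon$.

*Proof:* See Appendix B. ■

**Lemma 3:** Let $\eta_0=1/360000$. There are positive constants $A$, $c_1$, and $C_0$, depending only on $p$, with the following property. Let $B\ge C_0B_0$, $d=\min\{M,B\}$, and $\theta=c_1B\mathcal E(d)$. Then each $Z\in\{Y_i,X_i,\bar U_i\}$ satisfies $\mathbb E[e^{\theta Z}\mid\text{past}]\le e^{\eta_0\theta}$. The past is everything before Step 1, 2, or 4 of frame $i$, respectively.

*Proof:* See Appendix C. ■

## V. Comparison with Earlier Bounds

For $p=2$ and a constant effective learning rate $\eta$, Results 1 and 3 of [1] bound the mean gap $G(n)$ of EECDA by
$$G(n+1)\le\Big[1-2\delta\eta\Big(1-\frac{L\eta}2\Big)\Big]G(n)+\frac{L\eta^2}{2K}\Big(\nu^2+\frac1{KS}\max_k\frac{\|\boldsymbol g_k(n)\|^2}{h_k^2(n)}\Big).$$
Under Rayleigh fading, the last term has an infinite mean unless the gradients vanish. Even without that term, the recursion needs of the order of $\kappa\Lambda(1+v/K)$ iterations to certify a mean gap of $\epsilon$, when $\kappa\ge2$ and $G_0\ge2\epsilon$.

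For $S\ge1$, the threshold in our Result 1 has this same order. Thus, with the same order of iterations, we bound the mean over all the randomness, including the fading, and obtain an exponential tail. In exchange, the devices need memory and more constants must be known. Unlike [1], we do not treat arbitrary gain sequences or study the energy consumed.

Restarts remove the factor $\Lambda$ from the leading term.

**Corollary 1:** Let $\beta\in(0,1/2]$. As $\epsilon\to0$ with all other parameters fixed, an outage probability of at most $\beta$ is achieved with
$$N\le C''\Big(\kappa+\ln\frac1\beta\Big)\frac vK+O(\sqrt v),$$
where $C''$ depends only on $p$.

*Proof:* Let $I=\lceil\log_4(G_0/\epsilon)\rceil$. For $i=I-1,\ldots,0$, run the scheme from the previous output with target $4^i\epsilon$, initial gap bound $4^{i+1}\epsilon$, and outage probability $2^{-i-1}\beta$. In run $i$, $\Lambda=\ln(4e)$ and the noise parameter is $v_i\le4^{-i}v$. Since $1/\ln(1+t)\le1+1/t$, we have $K/\mathcal E(1)\le v_i+\sqrt\kappa+1/(KS)$ in this run. By Result 1, it needs at most a constant times
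$$\kappa\Big(1+\frac{v_i}K+\frac1{KS}+\sqrt{\frac{v_i}{KS}}\Big)+\frac{\ln(1/\beta)+i+1}K\Big(v_i+\sqrt\kappa+\frac1{KS}\Big)$$
iterations. Sum over $i$, use $I^2=O(\sqrt v)$, and apply the union bound. ■

For one device and no channel, [7] gives $O(\kappa v\ln(1/\beta))$ iterations under sub-Gaussian noise, with $v$ evaluated at $p=2$. The bound in [8] is $\kappa+\kappa^{q/2}v$ up to logarithms. We do not claim the term $\kappa v$ as new; see [9], [10]. Result 2 shows that, for $M\ge2$ and small $\beta$, the term $(v/K)\ln(1/\beta)$ is necessary.

## VI. Conclusions

For smooth PL losses and Rayleigh fading, we strengthened a bound on the mean gap to an exponential bound on the outage probability, under a weaker moment condition. For $M\ge2$ and $G_0\ge15\epsilon$, its asymptotic exponent is optimal up to a factor that depends only on $p$. The exact constant, the smallest number of iterations at which this exponent is reached, and heterogeneous data are not settled here.

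## Appendix

### A. Proof of Lemma 1

Initially $x\le a_0\le b$, so $r^2\le5/4$ and $\Phi\le\frac12\ln(128G_0/\epsilon)+\ln(5/4)\le3\Lambda$.

If $a\ge\gamma$, then $\Phi\ge-1$. If $r\ge3$, then $\Phi\ge\ln(a/\gamma)+\gamma/(3a)+2\ln3>0$. Hence $\Phi<-1$ forces $b<2\gamma$ and $r<3$. This gives $x^2=4b^2(r^2-1)<128\gamma^2=2\delta\epsilon$. It remains to prove (3).

*(a) Changing $a$ with $\boldsymbol w$ fixed.* Let $t=1/r$ and $\lambda=a/b$, and differentiate with respect to $\phi=\phi(a)$. We have
$$\frac{d\ln a}{d\phi}=\lambda,\qquad\frac{d(\gamma/a)}{d\phi}=\lambda-1,\qquad\frac{dt}{d\phi}=\lambda^2t(1-t^2).$$
Therefore,
$$\frac{d\Phi}{d\phi}=-1+2\lambda^2t^2+2(1-\lambda)t+2\lambda(1-\lambda)\left[1-t(1-t^2)\right].$$
The bracket lies in $[t^2,1]$, so
$$2t^2-1\le\frac{d\Phi}{d\phi}\le2t-\frac12. \tag{4}$$
An update of $a$ thus changes $V$ by at most $6$. During the update, $t$ changes by a factor of at most $e^\xi$.

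In a valid stay, the PL inequality gives $x\le\|\nabla F(\boldsymbol w)\|\le b$. So $t^2\ge\frac45e^{-2\xi}\ge\frac34$ throughout, and (4) gives $V'\le V-2$. This proves (3) for all stays.

*(b) Changing $\boldsymbol w$ with $a$ fixed.* Let $x'$ and $r'$ be the values after the step $a\boldsymbol u/(4L)$. Smoothness and $a\le b$ give $x'^2\le x^2+ab(s+1/8)/(2\kappa)$. Hence
$$r'-r\le\frac{r'^2-r^2}{2r}\le\frac{a(s+1/8)}{16\kappa br}. \tag{5}$$
Smoothness also gives $\|\nabla F\|^2\le2L(F-F^*)$. Substituting this back into the smoothness inequality shows that $\sqrt{F-F^*}$ is $\sqrt{L/2}$-Lipschitz. Hence
$$|x'-x|\le\frac a{4\sqrt\kappa},\qquad|r'-r|\le\frac a{8b\sqrt\kappa}\le\frac18. \tag{6}$$
The function $\Phi$ is concave in $r$, and $2b/(ar^2)\le\partial\Phi/\partial r\le2b/a$. By (5), (6), and part (a), every move satisfies
$$V'-V\le300\min\{s_++1/8,\,2\sqrt\kappa\}+6\le44+600\min\{s_+,\sqrt\kappa\}.$$
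This proves (3) for invalid moves.

*(c) Valid moves.* Here $s+1/8\le-\|\boldsymbol\mu\|/4$ and $r^2\le1+\|\boldsymbol\mu\|^2/4\le9\|\boldsymbol\mu\|^2$. So (5) gives $r'-r\le-a/(192\kappa b)$. With $t$ denoting $1/r$ before the move, the change of $\boldsymbol w$ lowers $\Phi$ by at least $t^2/(96\kappa)$.

During the subsequent update of $a$, (6) shows that the current value of $1/r$ is at most $\frac98e^\xi t\le\frac54t$. By (4), $d\Phi/d\phi\le\frac52t-\frac12\le\frac{25}4t^2-\frac14$. Since $25\xi/4=1/96$, the total change in $\Phi$ is at most $-\xi/(4\kappa)$. This is $V'\le V-1$.

### B. Proof of Lemma 2

Consider a fictitious device that follows the actual pushes and pops and pays by the same rule, but records the true debts $D(s)$. Let $o_i$ be its payment in frame $i$, and let $o_{k,i}$ be that of device $k$.

Call frame $i$ *busy* if $o_i>0$. Call it *misread* if the aggregated vote differs from $o_i$ by at least $m/2$. Let $W$ be the number of misread frames and $Q$ the number of pushes with $D(s)>0$. Put $R=2W+3Q$.

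*(a) Bounding $R$.* A payment maps the debts $(d_1,d_2,\ldots)$ to the remaining debts $(d_j-(m-\sum_{l<j}d_l)_+)_+$ together with the amount paid, $\min\{m,\sum_ld_l\}$. This map is coordinatewise monotone and preserves the sum. It is therefore nonexpansive in the $\ell_1$ norm [19], as one sees by comparing two inputs with their coordinatewise maximum and minimum.

A pop deletes the same coordinate for both devices. A move adds $|D(\hat s_k)-D(s)|$ to the $\ell_1$ distance between their debts. Telescoping gives
$$\sum_i|o_{k,i}-o_i|\le\sum_{\text{moves}}|D(\hat s_k)-D(s)|\le\sum_i(U_{k,i}+X_i). \tag{7}$$
To verify the last inequality, suppose first that $s\le m/2$. Then $D(s)=0$ and $D(\hat s_k)\le U_{k,i}$. If $s>m/2$, the move is invalid with $X_i\ge m/2$, and the difference is at most $U_{k,i}+m/2$.

By (1), a misread frame has $m\le Y_i+\frac8K\sum_k|o_{k,i}-o_i|$. So (7) gives $mW\le8\Sigma$. A push with $D(s)>0$ has $X_i=m$, so $mQ\le\Sigma$. Hence
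$$mR\le19\Sigma,\qquad R<T/6.$$

*(b) Counting busy frames and pops.* A frame that is not misread pushes if $o_i=0$ and pops if $o_i=m$. A frame with $0<o_i<m$ clears all true debts, so there are at most $Q$ such frames. Thus at most $W+Q$ busy frames push.

A maximal run of busy frames begins just after a state with positive true debt is pushed onto a stack with no true debt. So there are at most $Q$ runs. A run ends no later than the frame that pops this state, so it contains at most one more pop than pushes.

There are therefore at most $W+2Q$ busy pops and at most $R$ busy frames. Every other pop is misread, so there are at most $R$ pops in total.

*(c) The output.* The final depth is at least $T-2R>T/2$. Suppose that a state pushed in frame $i$ still has true debt at the end. Then all later frames are busy, so $i\ge T-R$. Its depth is at least $i-2R\ge T-3R>T/2$.

Hence the true debts of the states at depths $1,\ldots,T/2$ have been paid in full, and their original values sum to at most $mR$. Every push satisfies
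$$1\{\text{invalid}\}+\min\{s_+,\sqrt\kappa\}\le1\{\text{invalid}\}+\min\{s_+,m\}+D(s)\le2X_i+D(s).$$
Each state on the stack was created from the one beneath it. Summing (3) up to depth $T/2$ shows that the output has
$$V\le7200\kappa\Lambda-\frac T2+600\cdot21\,\Sigma\le7200\kappa\Lambda-0.29\,T<-2400\kappa.$$
Lemma 1 completes the proof.

### C. Proof of Lemma 3

The constants are chosen in the order $A$, $c_1$, $C_0$, with $C_0\ge\max\{A,4\}$. The condition $B\ge C_0B_0$ and the inequality $\ln(1+t)\ge t/(1+t)$ give
$$m\le K,\qquad BKS\ge C_0m,\qquad KB\ell(1)\ge C_0,\qquad B\mathcal E(d)\ge C_0/\sqrt\kappa. \tag{8}$$

For independent zero-mean vectors $\boldsymbol\zeta_j$, symmetrization and Jensen's inequality give
$$\mathbb E\Big\|\sum_j\boldsymbol\zeta_j\Big\|^p\le2^p\,\mathbb E\Big(\sum_j\|\boldsymbol\zeta_j\|^2\Big)^{p/2}\le4\sum_j\mathbb E\|\boldsymbol\zeta_j\|^p.$$
Since $b\ge\gamma$, the mean $\bar{\boldsymbol g}$ of $j$ gradients, divided by $b$, satisfies
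$$\mathbb E\|\bar{\boldsymbol g}-\boldsymbol\mu\|^p\le4(v/j)^{p-1}. \tag{9}$$

*(a) Receiver noise.* By Rényi's representation of exponential order statistics, $\bar h^2(n)$ has the law of $\sum_{j=1}^{\lfloor K/2\rfloor+1}E_j/(K-j+1)$, where the $E_j$ are independent unit exponentials. Hence $\mathbb E[e^{-tH}]\le(1+t/K)^{-KB/2}$ for $t\ge0$.

Let $1\le\tau\le m$. The event $\|\boldsymbol z\|\ge\tau/16$ requires a chi-square variable with $M$ degrees of freedom, independent of $H$, to be at least $\tau^2K^2MSH/(512m^2)$. The moment generating function of this variable at $d/(4M)$ is at most $e^{d/2}$. Chernoff's bound gives
$$\Pr\left[\|\boldsymbol z\|\ge\tau/16\right]\le e^{(d-\Xi)/2},\qquad\Xi=KB\ln\Big(1+\frac{dKS\tau^2}{2048m^2}\Big).$$
Let $\lambda_0=\ln(1+C_0/2048)$, and take $C_0$ large enough that $\lambda_0\ge2$. By (8) and $d\tau\le Bm$,
$$\Xi\ge KB\ln\Big(1+\frac{C_0}{2048}\cdot\frac{d\tau}{Bm}\Big)\ge\frac{Kd\tau\lambda_0}m\ge d\tau\lambda_0.$$
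So the probability is at most $e^{-\Xi/4}$.

If $m=1$, then $\tau=1$ and $\Xi\ge B\mathcal E(d)/2048$. If $m>1$, then $\Xi\ge K\tau/m=KB\tau/(Av)\ge\tau B\mathcal E(d)/A$.

*(b) The direction.* Let $\Pi$ be the projection onto the ball of radius $m$, so that $\tau=\max\{1,\|\Pi\boldsymbol\mu\|\}$. The definitions give $Av\le n_gm\le Av+1$. Put $\omega=(v/(n_gm))^{p-1}\le A^{1-p}$.

For one group, let $\boldsymbol\zeta=\Pi\bar{\boldsymbol g}-\Pi\boldsymbol\mu$. Since $\|\boldsymbol\zeta\|\le\min\{2m,\|\bar{\boldsymbol g}-\boldsymbol\mu\|\}$, (9) gives $\mathbb E\|\boldsymbol\zeta\|^2\le8\omega m$. If $\|\boldsymbol\mu\|\le m/2$, then
$$\|\mathbb E\boldsymbol\zeta\|\le\mathbb E(\|\bar{\boldsymbol g}-\boldsymbol\mu\|-m/2)_+\le8\omega.$$
Otherwise $\tau\ge m/2$ and $\|\mathbb E\boldsymbol\zeta\|\le\sqrt{8\omega m}\le2\tau\sqrt{8\omega}$. For large $A$, both bounds are at most $\tau/32$.

We use the following consequence of [20, Theorem 3.4]. Suppose that independent zero-mean Euclidean vectors have norms at most $\alpha$ and second moments that sum to at most $\varsigma^2$. Then their sum has norm at least $t$ with probability at most
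$$2\exp\Big(-\frac t{2\alpha}\ln\Big(1+\frac{\alpha t}{\varsigma^2}\Big)\Big).$$
Let $J=\lfloor B/n_g\rfloor\ge B/(2n_g)$. Condition on the gains and apply this bound to the $KJ$ vectors $c_k(\boldsymbol\zeta-\mathbb E\boldsymbol\zeta)/J$, with $\alpha=4m/(KJ)$, $\varsigma^2=16\omega m/(KJ)$, and $t=\tau/32$. This gives
$$\Pr\left[\|\hat{\boldsymbol\mu}-\boldsymbol z-\Pi\boldsymbol\mu\|>\frac\tau{16}\right]\le2\exp\Big(-\frac{\tau KB}{512\,n_gm}\ln\Big(1+\frac1{128\omega}\Big)\Big).$$

If $Av\ge1$, then $n_gm\le2Av$ and $\omega\le1$. If $Av<1$, then $n_g=m=1$ and the logarithm is at least $(p-1)\ell(1)/128$. In both cases, the exponent has magnitude at least $\tau KB\ell(1)$ times a positive constant that depends only on $A$ and $p$.

The push is valid whenever $\|\hat{\boldsymbol\mu}-\Pi\boldsymbol\mu\|\le\tau/8$. Indeed, a stay then forces $\|\Pi\boldsymbol\mu\|<1$, and so $\|\boldsymbol\mu\|<1$. A move forces $\|\Pi\boldsymbol\mu\|>5/8$. The error is then at most $\|\Pi\boldsymbol\mu\|/5$, so the angle between $\hat{\boldsymbol\mu}$ and $\boldsymbol\mu$ has cosine above $1/2$.

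Combining these facts with part (a) and (8) gives a constant $c_2>0$, depending only on $A$ and $p$, such that, given the past,
$$\Pr[X_i>0]\le3e^{-\tau\Omega},\qquad\Pr[Y_i>0]\le e^{-m\Omega},\qquad\Omega=c_2\max\{B\mathcal E(d),\ln C_0\}.$$
Take $c_1\le c_2/2$. Using $e^t-1\le te^t$, we obtain
$$\mathbb E[e^{\theta X_i}\mid\text{past}]\le1+3\theta\tau e^{-\tau\Omega/2}.$$
For large $C_0$, this is at most $1+\eta_0\theta$ for all $\tau\ge1$. The same calculation with $\tau=m$ handles $Y_i$.

*(c) The slope estimate.* We combine median-of-means estimates over all numbers of groups, in the spirit of [18]. For $1\le j\le B$, form $j$ disjoint groups of size $\lfloor B/j\rfloor$ from the $B$ numbers $\boldsymbol u^T\boldsymbol g/b$. Let $\tilde s_j$ be the median of the group means.

If $|\tilde s_j-s|\ge t$, then at least $j/2$ group means err by at least $t$. So (9), Markov's inequality, and a union bound over subsets give
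$$\Pr\left[|\tilde s_j-s|\ge t\right]\le P_j(t):=\left[32\Big(\frac{jv}{Bt^q}\Big)^{p-1}\right]^{j/2}.$$
Define $\hat s_k$ as the smallest minimizer of the continuous, coercive function
$$\mathcal L(s')=\max_{1\le j\le B}\frac{2^{-j}}{P_j(|\tilde s_j-s'|)},$$
where $1/P_j(0)=0$. A union bound gives $\Pr[\mathcal L(s)\ge y]\le1/y$ for $y>0$.

If $|\hat s_k-s|\ge t$, then for each $j$ one of $s$ and $\hat s_k$ is at distance at least $t/2$ from $\tilde s_j$. As $\mathcal L(s)\ge\mathcal L(\hat s_k)$, it follows that $\mathcal L(s)\ge2^{-j}/P_j(t/2)$. Hence, with $\Gamma=512^{1/(p-1)}$,
$$\Pr\left[|\hat s_k-s|\ge t\right]\le\Big(\frac{\Gamma jv}{Bt^q}\Big)^{j(p-1)/2}\quad\text{for every }j\le B. \tag{10}$$

Let $t\ge m/2$ and $A\ge2^{q+1}\Gamma$, so that $Bt^q/v\ge2\Gamma$. If $t^q/v\le2\Gamma$, choose $j=\lfloor Bt^q/(2\Gamma v)\rfloor\ge Bt^q/(4\Gamma v)$. The base in (10) is then at most $1/2$. Otherwise choose $j=B$. In both cases, (10) is at most $e^{-2c_3B\ell(t)}$, where $c_3>0$ depends only on $p$. The geometric mean of this bound and (10) with $j=4$ gives
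$$\Pr\left[|\hat s_k-s|\ge t\right]\le(4\Gamma v/B)^{p-1}\,t^{-p}\,e^{-c_3B\ell(t)}. \tag{11}$$

The ratio $t\ell'(t)/\ell(t)$ is decreasing, so $\ell(t)/t$ attains its minimum over $[1,\sqrt\kappa]$ at an endpoint. Also $\ell(1/2)\ge2^{-q}\ell(1)$. Therefore,
$$\ell(y+m/2)\ge2^{-q}\,y\,\mathcal E(d)/K\qquad\text{for }0\le y\le\sqrt\kappa.$$
Take $c_1\le2^{-q}c_3$. Then (11) and $Bm\ge Av$ yield
$$\mathbb E\left[e^{\theta U_{k,i}/K}\right]=1+\frac\theta K\int_0^{\sqrt\kappa}e^{\theta y/K}\Pr[U_{k,i}>y]\,dy\le1+\frac\theta K\cdot\frac{(8\Gamma/A)^{p-1}}{p-1}.$$
For large $A$, this is at most $1+\eta_0\theta/K$. The devices are independent given the past, so multiplying over $k$ proves the claim for $\bar U_i$.

### D. Proof of Result 1

Choose $C$ so large that $B\ge C_0B_0$. Lemma 3 and successive conditioning give $\mathbb E[e^{\theta\Sigma}]\le e^{3\eta_0\theta T}$. By Lemma 2 and Markov's inequality,
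$$\Pr\left[F(\hat{\boldsymbol w})-F^*>\epsilon\right]\le e^{-\theta T/120000}. \tag{12}$$
We have $BT\ge N/8$ and $T\le40002\kappa\Lambda$. So $d$ is at least an absolute constant times $M_N$, and $\mathcal E(d)$ is at least an absolute constant times $\mathcal E(M_N)$. This proves the outage bound.

For the mean, Appendix A shows that a push multiplies $a$ by at most $e^{\xi/\kappa}$ and increases $x$ by at most $a$. On every sample path, therefore,
$$F(\hat{\boldsymbol w})-F^*\le G_0\left(1+Te^{\xi T/\kappa}\right)^2\le\epsilon\,e^{C_1\sqrt\kappa\Lambda}$$
for an absolute constant $C_1$. By (8), the right side of (12) is at most $e^{-c_1C_0\sqrt\kappa\Lambda/3}$. We may enlarge $C_0$, without changing $A$ or $c_1$, so that $c_1C_0\ge3C_1$. The outage event then contributes at most $\epsilon$ to the mean, as does its complement.

### E. Proof of Result 2

We prove one lower bound for each term of (2). The largest of the three gives the result.

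*(a) Concealing a loss.* Let $\boldsymbol e$ be a vector field, and let $F_1,\ldots,F_J$, with $J\ge2$, be admissible losses. Suppose that at every point:

- at most one $F_j$ has a gap of at most $\epsilon$;
- at most two indices $j$ have $\nabla F_j\ne\boldsymbol e$;
- $\|\nabla F_j-\boldsymbol e\|\le\Delta_0$ for all $j$.

We claim that
$$P^*(N)\ge\frac12\exp\Big(-\frac{2NK}{J-1}\,\ell(2\Delta_0/\gamma)\Big). \tag{13}$$

We use two-point laws, as is standard in lower bounds for mean estimation [18]. Under $F_j$, let $\Delta=\|\nabla F_j-\boldsymbol e\|$ at the query point, and let $u=(2\Delta/\nu)^q$. The gradient equals $\boldsymbol e$ with probability $1/(1+u)$. Otherwise it equals $\nabla F_j+(\nabla F_j-\boldsymbol e)/u$. This law is unbiased. For $\Delta>0$, its central $p$th moment is
$$\Delta^p\,\frac{1+u^{1-p}}{1+u}\le2\Delta^pu^{1-p}\le\nu^p.$$

Fix the gains, the receiver noise, and the scheme's own randomness. Consider the run in which every query returns $\boldsymbol e$. Let $n_j$ count its queries at points where $\nabla F_j\ne\boldsymbol e$, so that $\sum_jn_j\le2NK$. Under $F_j$, this run occurs with probability at least $e^{-n_j\ell(2\Delta_0/\gamma)}$. Its output is an outage for at least $J-1$ indices. Applying Jensen's inequality to $J-1$ of these indices, and then averaging over $j$ and the fixed variables, gives (13).

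*(b) The first term.* Let $F_\pm(\boldsymbol w)=\frac\delta2\|\boldsymbol w\mp\boldsymbol w_0\|^2$ with $\|\boldsymbol w_0\|^2=4\epsilon/\delta$, and let $\boldsymbol e(\boldsymbol w)=\delta\boldsymbol w$. The initial gaps are $2\epsilon$, and the conditions of part (a) hold with $J=2$ and $\Delta_0=16\gamma$. Since $\ell(32)\le32^q\ell(1)$, (13) gives the first term.

*(c) The second term.* We construct losses on the plane that share a winding valley with a gentle downward slope. Each loss regains its height at narrow periodic cliffs and vanishes in a narrow trench. The cliffs and the trench are in different places for different losses.

Fix $J\ge2$ and let $\alpha=1/(30J)$, $x_j=j/J$, and $y_j=\sin x_j$ for $1\le j\le J$. Define the following functions.

- $\Theta_j(x)$ is $2\pi$-periodic, has minimum value $2$, and has derivative
$$\Theta_j'(x)=-2+\frac{4\pi}\alpha\Big(1-\frac{\operatorname{dist}(x,\,x_j+2\pi\mathbb Z)}\alpha\Big)_+.$$
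This derivative integrates to zero over a period, and $\Theta_j\le2+4\pi$.
- $\psi(0)=0$ and $\psi'(t)=\max\{-1,\min\{1,t/\alpha\}\}$.
- $\chi_j(y)=\sin^2(\pi(y-y_j)/(8\alpha))$ if $|y-y_j|\le4\alpha$, and $\chi_j(y)=1$ otherwise.

With $z=(|y|-1)_+$, put
$$H_j=\Theta_j(x)+\psi(y-\sin x)+z^2,\qquad f_j=H_j\,\chi_j(y),\qquad f_0=-2x+\psi(y-\sin x)+z^2.$$
Then $2\le H_j\le18(1+z^2)$, $\min f_j=0$, and $f_j(0,0)<15$.

*Cliff $j$* is the set where $\operatorname{dist}(x,x_j+2\pi\mathbb Z)\le\alpha$. *Trench $j$* is the set where $|y-y_j|\le4\alpha$. The cliffs are pairwise disjoint. The trenches lie in $|y|<1$ and are pairwise disjoint, since $y_{j+1}-y_j\ge(\cos1)/J>8\alpha$. Outside trench $j$ we have $f_j\ge2$. Outside both trench $j$ and cliff $j$ we have $\nabla f_j=\nabla f_0$.

We next verify the PL inequality
$$\|\nabla f_j\|^2\ge f_j/90. \tag{14}$$
Suppose that $|y-y_j|<2\alpha$. Then $z=0$ and $|\chi_j'|\ge\pi\sqrt{\chi_j}/(4\sqrt2\alpha)\ge\sqrt{\chi_j}$. So $|\partial_yf_j|\ge2\sqrt{\chi_j}-\chi_j\ge\sqrt{\chi_j}$, and $\|\nabla f_j\|^2\ge f_j/18$.

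Suppose instead that $|y-y_j|\ge2\alpha$, so that $\chi_j\ge1/2$. Three facts apply.

- Outside cliff $j$, $\partial_xH_j=-2-\psi'(y-\sin x)\cos x\le-1$. So $|\partial_xf_j|\ge1/2$.
- On cliff $j$, $|\sin x-y_j|\le\alpha$, so $\psi'(y-\sin x)=\operatorname{sign}(y-y_j)$. The derivatives of $z^2$ and $\chi_j$ vanish or have this same sign. So $|\partial_yf_j|\ge1/2$.
- If $z>0$, then $\chi_j=1$ and $\psi'(y-\sin x)$ has the sign of $y$. So $|\partial_yf_j|\ge2z$.

Hence $\|\nabla f_j\|^2\ge\max\{1/4,4z^2\}\ge(1+z^2)/5$, which proves (14).

The gradients of $H_j$ and $\chi_j$ are $O(J^2)$-Lipschitz. In the trench, $H_j\le18$ and both gradients have norm $O(J)$. Outside the trench, $f_j=H_j$, and $\nabla f_j-\nabla f_0$ comes only from the bump in $\Theta_j'$. Also $f_j$ is continuously differentiable. So there is an absolute constant $C_2$ such that $\nabla f_j$ is $C_2J^2$-Lipschitz and $\|\nabla f_j-\nabla f_0\|^2\le C_2J^2$ everywhere.

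Let $\lambda=\sqrt{180\delta/\epsilon}$ and $J=\lfloor\sqrt{\kappa/(180C_2)}\rfloor$. If $J<2$, then $\kappa$ is bounded by an absolute constant, and the second term follows from part (b). Otherwise define, for $0\le j\le J$,
$$F_j(\boldsymbol w)=\epsilon f_j(\lambda w_1,\lambda w_2)+\frac\delta2\sum_{i=3}^Mw_i^2,\qquad\boldsymbol e=\nabla F_0.$$
For $j\ge1$, (14) shows that $F_j$ satisfies the PL inequality with constant $\delta$. Its gradient is $L$-Lipschitz and its initial gap is below $15\epsilon$. The conditions of part (a) hold with $\Delta_0=\sqrt{L\epsilon}=8\gamma\sqrt\kappa$. Since $J-1\ge\frac13\sqrt{\kappa/(180C_2)}$ and $\ell(16\sqrt\kappa)\le16^q\ell(\sqrt\kappa)$, (13) gives the second term.

*(d) The third term.* Use $F_\pm$ from part (b) with exact gradients. Fix all gains and the scheme's randomness. Under either loss, the signals in iteration $n$ are then functions of $\boldsymbol y(1),\ldots,\boldsymbol y(n-1)$. By the chain rule and the power limit, the Kullback-Leibler divergence between the two laws of the received sequence is at most
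$$4MS\sum_{n=1}^N\Big(\sum_kh_k(n)\Big)^2\le4MKS\sum_{n,k}h_k^2(n).$$

The Bretagnolle-Huber inequality [21] states that the two error probabilities of any binary test sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is this divergence. No output has a gap of at most $\epsilon$ under both losses. Averaging over the $NK$ exponential power gains gives
$$P^*(N)\ge\tfrac14(1+4MKS)^{-NK}\ge\tfrac14e^{-4NK\ln(1+MKS)}.$$
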